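\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qb}{\bar q}
\newcommand{\pb}{\bar p}
\newcommand{\mb}{\bar m}
\newcommand{\bfm}{\boldsymbol{m}}
\newcommand{\xit}{\tilde{\xi}}
\newcommand{\At}{\tilde{A}}
\newcommand{\Zt}{\tilde{Z}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\begin{document}

\title{A short proof of the replica-symmetric formula for \\ Hebbian networks with Boolean and Gaussian patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hopfield network that stores logarithmically many Boolean patterns together with extensively many Gaussian ones links associative memories, whose patterns are binary, to Boltzmann machines, whose weights are real. Assuming replica symmetry, Agliari, Barra, Longo and Tantari obtained its free energy by combining stochastic stability with a Hamilton-Jacobi analysis.
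\newline
We give a short, self-contained proof of their theorem that uses no partial differential equation and no saddle-point method. The Gaussian patterns are handled by one covariance identity and the Boolean patterns by one fractional moment. Only the overlap between neurons is assumed to concentrate, the self-consistency equations are derived rather than imposed, and the optimal magnetization is shown to be a pure state.
\end{abstract}

\maketitle

\section{Introduction}

Associative memories and restricted Boltzmann machines are two descriptions of one probability measure: integrating out a Gaussian hidden layer leaves a Hopfield network whose patterns are the weight vectors of the machine \cite{BBSC}. Trained weights are real, whereas the classical theory of retrieval \cite{Hopfield,AGS} concerns binary patterns. This led Agliari, Barra, Longo and Tantari \cite{ABLT} to study a \emph{mixed} network of $N$ neurons, storing $k\simeq\gamma\ln N$ Boolean patterns and $p\simeq\alpha N$ Gaussian ones. Their main result (Theorem 2 there) states that, under replica symmetry, the free energy is a stationary value of the Amit-Gutfreund-Sompolinsky functional.

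Their argument has three parts. The Gaussian patterns are removed by the interpolation of Barra, Genovese and Guerra \cite{BGG}, in which four derivative terms are computed and three auxiliary fields are tuned. The remaining Boolean model is solved through a Hamilton-Jacobi equation, a system of Burgers equations, the Cole-Hopf transform, the heat kernel, and a saddle point whose dimension grows with $N$. Finally, the identification of the overlaps with stationary values is quoted from earlier work.

Other routes are known. The shortest we are aware of linearize the Mattis term inside the interpolation \cite{BBSC,AABO}. They treat one condensed pattern, assume that its magnetization also self-averages along the modified path, and fix the parameters by a stationarity prescription. A rigorous conditional proof for one Boolean pattern is given in \cite{ABBFP}, from fourth-moment bounds on the fluctuations of all three order parameters and a comparison with two auxiliary spin glasses. For purely Boolean patterns, the replica-symmetric equations were obtained by the cavity method in \cite{PST} under a self-averaging assumption, and in \cite{Tala} without assumptions in part of the phase diagram. Recent works go beyond replica symmetry: a formula for Gaussian patterns is announced in \cite{CCM}, and \cite{BD} and \cite{Ali} establish, respectively, the existence and the value of the limit for Boolean patterns and for mixed networks with fixed $k$. The last two build on the theory of non-convex spin glasses.

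Here we prove the theorem of \cite{ABLT} by elementary means, for growing $k$ and under a weaker hypothesis. In both halves of the proof a quadratic expression is replaced by its tangent plane. For the Gaussian patterns the expression is the product of the two overlaps. Once the Boltzmann weights are normalized, the derivative along the interpolation is a single term and nothing has to be tuned. For the Boolean patterns the expression is the squared magnetization. Since the magnetization takes only $e^{o(\sqrt N)}$ values, a moment of order $N^{-1/2}$ shows that the best tangent plane gives the free energy. This step replaces the whole Hamilton-Jacobi analysis, and it requires no assumption on the magnetization.

The individual devices are known. We keep the interpolating measure of \cite{BGG,ABLT}, since the hypothesis of the theorem is a statement about it, and write it in Kahane's normalization \cite{Kahane}. Summing tangent planes over the values of the magnetization is Guerra's treatment of the Curie-Weiss model \cite{Guerra}. Fractional moments are a standard tool for disordered systems, see e.g.\ \cite{DGLT}. The reduction to one pattern by concavity in the squared field is classical without noise (cf.\ \cite{Koch}) and is carried out for the full Parisi functional in \cite{Ali}. Passing to the limit in the derivative of a convex free energy is Griffiths' argument \cite{Griffiths}. Our contribution is to combine these into a short and complete proof.

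\subsection{Hidden units and two elementary tools}

Let $d\mathcal{M}$ be the standard Gaussian measure on $\R^p$. The passage between networks and machines is the identity
\begin{equation}\label{HS}
\int d\mathcal{M}(z)\,e^{v\cdot z+c|z|^2/2}=(1-c)^{-p/2}\exp\Big\{\frac{|v|^2}{2(1-c)}\Big\},\qquad v\in\R^p,\ c<1 .
\end{equation}
We also use Gaussian integration by parts, $\E[gF(g)]=\E F'(g)$ for $g\sim\mathcal N(0,1)$, and Hoeffding's lemma \cite{Hoeffding}: if a random variable $U$ takes values in an interval of length $L$, then
\begin{equation}\label{hoeff}
\ln\E e^{sU}\le s\,\E U+s^2L^2/8\qquad\text{for all }s\in\R .
\end{equation}

\section{The mixed network and its order parameters}

The Boolean entries $\xit_i^\nu$ are uniform on $\{\pm1\}$ and the real entries $\xi_i^\mu$ are standard Gaussian, all independent, with $i\le N$, $\nu\le k$ and $\mu\le p$. We fix $\beta>0$ and assume $k=O(\ln N)$ and $\alpha_N=p/N\to\alpha\in[0,\infty)$. We take $k,p\ge1$; for $k=0$ everything below holds with the magnetizations deleted. The symbol $\E$ averages over all quenched variables.

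\begin{defi}
For $\sigma\in\{\pm1\}^N$, the Hamiltonian and the free-energy density are
\begin{equation*}
H_N(\sigma)=-\frac1N\sum_{i<j}\Big(\sum_{\nu=1}^k\xit_i^\nu\xit_j^\nu+\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu\Big)\sigma_i\sigma_j,
\qquad A_N=\frac1N\E\ln\sum_\sigma e^{-\beta H_N(\sigma)} .
\end{equation*}
\end{defi}

\begin{defi}
Write $\xit_i=(\xit_i^1,\dots,\xit_i^k)$. The vector of Mattis magnetizations and the overlaps of two configurations $(\sigma^{(1)},z^{(1)})$ and $(\sigma^{(2)},z^{(2)})$ in $\{\pm1\}^N\times\R^p$ are
\begin{equation*}
\bfm(\sigma)=\frac1N\sum_i\xit_i\sigma_i,\qquad q_{12}=\frac{\sigma^{(1)}\cdot\sigma^{(2)}}{N},\qquad p_{12}=\frac{z^{(1)}\cdot z^{(2)}}{p}.
\end{equation*}
\end{defi}

We fix trial overlaps $\qb\in[0,1]$ and $\pb\ge0$, and set
\begin{equation}\label{aD}
a=\sqrt{\alpha\beta\pb},\qquad D=1-\beta(1-\qb).
\end{equation}
We assume $D>0$. This is implicit in \cite{ABLT}, since otherwise neither the interpolation nor the following functional is defined.

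\begin{defi}
Let $\xit$ be uniform on $\{\pm1\}^k$ and let $\eta\sim\mathcal N(0,1)$ be independent of it. For $\bfm\in\R^k$, the trial functional is
\begin{equation}\label{trial}
A(\bfm,\qb,\pb;\alpha,\beta)=\At(\bfm,a)+S(\qb,\pb),
\end{equation}
where
\begin{align*}
\At(\bfm,a)&=\ln2+\E\ln\cosh(\beta\,\xit\cdot\bfm+a\eta)-\frac\beta2|\bfm|^2,\\
S(\qb,\pb)&=-\frac{\alpha\beta}2-\frac\alpha2\ln D+\frac{\alpha\beta\qb}{2D}-\frac{\alpha\beta}2\pb(1-\qb).
\end{align*}
\end{defi}
This is the functional (29) of \cite{ABLT}.

\section{A sum rule for the free energy}

We first trade the Gaussian patterns for a random field, then solve the Boolean network in that field. Both steps are unconditional. Replica symmetry enters only in the last step.

\subsection{The Gaussian patterns}

Take further independent standard Gaussians $\eta_i,\theta_\mu$ and consider the fields
\begin{equation*}
X(\sigma,z)=\sqrt{\frac\beta N}\sum_{i,\mu}\xi_i^\mu\sigma_iz_\mu,\qquad Y(\sigma,z)=a\,\eta\cdot\sigma+\sqrt{\beta\qb}\;\theta\cdot z .
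\end{equation*}
Their covariances are $N\beta\alpha_Nq_{12}p_{12}$ and $N\beta(\alpha\pb\,q_{12}+\alpha_N\qb\,p_{12})$. The difference of the two is
\begin{equation}\label{Delta}
\Delta_{12}=N\beta\big[(q_{12}-\qb)(\alpha_Np_{12}-\alpha\pb)-\alpha\qb\pb\big].
\end{equation}

\begin{defi}\label{def:int}
For $\psi\in[0,1]$, let $X_\psi=\sqrt\psi\,X+\sqrt{1-\psi}\,Y$, let $V_\psi(\sigma,z)$ be its variance, and set
\begin{equation*}
Z(\psi)=\sum_\sigma\int d\mathcal M(z)\,\exp\Big\{\frac{\beta N}2|\bfm(\sigma)|^2+\frac\beta2|z|^2+X_\psi-\frac12V_\psi\Big\},\qquad F_N(\psi)=\frac1N\E\ln Z(\psi).
\end{equation*}
We write $\lb\cdot\rb_\psi$ for the average over independent replicas of this Gibbs measure, followed by $\E$.
\end{defi}

Since $\beta|z|^2-V_\psi=(1-\psi)[\beta(1-\qb)|z|^2-Na^2]$, this Gibbs measure is exactly that of \cite[Eqs.~(14), (27)]{ABLT} at $t=\beta$, $x=0$.

We have $\partial_\psi V_\psi=\Delta_{11}$, and the covariance of $\partial_\psi X_\psi$ at one configuration with $X_\psi$ at another is $\Delta_{12}/2$. Integration by parts, justified in the Appendix, gives for $0<\psi<1$
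\begin{equation}\label{stream}
NF_N'(\psi)=\lb\partial_\psi X_\psi\rb_\psi-\tfrac12\lb\Delta_{11}\rb_\psi=\tfrac12\lb\Delta_{11}-\Delta_{12}\rb_\psi-\tfrac12\lb\Delta_{11}\rb_\psi=-\tfrac12\lb\Delta_{12}\rb_\psi .
\end{equation}
Both endpoints follow from (\ref{HS}). At $\psi=1$ we find the network with its diagonal terms $i=j$ included, and at $\psi=0$ the two layers decouple:
\begin{equation*}
F_N(1)=A_N+\frac{\beta(k+p)}{2N},\qquad
F_N(0)=\At_N(a)-\frac{a^2}2-\frac{\alpha_N}2\ln D+\frac{\alpha_N\beta\qb}{2D}.
\end{equation*}
Here $\At_N$ is the free energy of the Boolean network in a random field,
\begin{equation*}
\At_N(a)=\frac1N\E\ln\Zt,\qquad \Zt=\sum_\sigma\exp\Big\{\frac{\beta N}2|\bfm(\sigma)|^2+a\,\eta\cdot\sigma\Big\}.
\end{equation*}
Integrating (\ref{stream}) and inserting (\ref{Delta}) proves the sum rule.

\begin{proposition}\label{prop:sum}
We have $A_N=\At_N(a)+S(\qb,\pb)-R_N+O(|\alpha_N-\alpha|+k/N)$, where
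\begin{equation}\label{RN}
R_N=\frac\beta2\int_0^1\big\lb(q_{12}-\qb)(\alpha_Np_{12}-\alpha\pb)\big\rb_\psi\,d\psi .
\end{equation}
\end{proposition}

\subsection{The Boolean patterns}

In this subsection $a\ge0$ is arbitrary. Replacing $|\bfm(\sigma)|^2$ in $\Zt$ by its tangent plane $2\bfm\cdot\bfm(\sigma)-|\bfm|^2$ at a point $\bfm\in\R^k$ gives the product
\begin{equation*}
\Zt_{\bfm}=\prod_{i=1}^N2\cosh(\beta\,\xit_i\cdot\bfm+a\eta_i)\,e^{-\beta|\bfm|^2/2},\qquad\text{for which}\quad\frac1N\E\ln\Zt_{\bfm}=\At(\bfm,a).
\end{equation*}
The tangent plane lies below $|\bfm(\sigma)|^2$ and equals it when $\bfm=\bfm(\sigma)$. Moreover $\bfm(\sigma)$ always belongs to the grid $G=\{-1,-1+2/N,\dots,1\}^k$. Hence, for every $\bfm\in\R^k$,
\begin{equation}\label{sandwich}
\Zt_{\bfm}\le\Zt\le\sum_{\bfm'\in G}\Zt_{\bfm'} .
\end{equation}
The first inequality gives $\At_N(a)\ge\max_{\bfm}\At(\bfm,a)$.

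To use the second, put $W=\prod_i\cosh(a\eta_i)$ and write $\Zt_{\bfm}/W=\exp\sum_iU_i(\bfm)$, one term for each site. The $U_i(\bfm)$ are i.i.d., and for $\bfm\in G$ they take values in an interval of length $2\beta k$, because $\ln\cosh$ is $1$-Lipschitz. For $0<s\le1$, Jensen's inequality, the bound $(\sum x_j)^s\le\sum x_j^s$ and (\ref{hoeff}) give
\begin{equation}\label{frac}
s\,\E\ln\frac{\Zt}W\le\ln\sum_{\bfm\in G}\big(\E e^{sU_1(\bfm)}\big)^N\le k\ln(N+1)+Ns\max_{\bfm\in G}\E U_1(\bfm)+\frac{Ns^2\beta^2k^2}2 .
\end{equation}
Divide by $Ns$, add $\E\ln\cosh(a\eta)$ to both sides and choose $s=N^{-1/2}$. This solves the Boolean network.

\begin{proposition}\label{prop:bool}
For all $N$, $k$ and $a\ge0$,
\begin{equation*}
0\le\At_N(a)-\max_{\bfm\in\R^k}\At(\bfm,a)\le\frac{k\ln(N+1)+\beta^2k^2/2}{\sqrt N}.
\end{equation*}
\end{proposition}

Since $k$ grows, we must still check that the maximum has a limit. In fact it does not depend on $k$. Consider the even function $f(x)=\E\ln\cosh(x+a\eta)$. Its second derivative $f''(x)=\E\cosh^{-2}(x+a\eta)$ is strictly decreasing on $[0,\infty)$. This is clear for $a=0$. For $a>0$ it holds because $\cosh^{-2}$ is a mixture of indicators of intervals $(-r,r)$, and $\mathbb P(|x+a\eta|<r)$ is strictly decreasing in $x\ge0$. Therefore
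\begin{equation*}
\frac{d}{du}f(\sqrt u)=\frac12\int_0^1f''(t\sqrt u)\,dt
\end{equation*}
is strictly decreasing, that is, $f(\sqrt u)$ is strictly concave in $u$. As $\E(\xit\cdot\bfm)^2=|\bfm|^2$, Jensen's inequality yields
\begin{equation*}
\At(\bfm,a)\le\ln2+f(\beta|\bfm|)-\frac\beta2|\bfm|^2,
\end{equation*}
with equality for $\bfm=(m,0,\dots,0)$. The right-hand side is strictly concave in $|\bfm|^2$ and tends to $-\infty$, so it has a unique maximizer $|\bfm|=\mb_a$. This satisfies $\mb_a=f'(\beta\mb_a)\le\min\{1,\beta\mb_a\}$. Being the unique maximizer on $[0,1]$ of a jointly continuous function, it is continuous in $a$. We have shown the following.

\begin{proposition}\label{prop:pure}
The maximum of $\At(\cdot,a)$ is attained at the pure state $\bfm_a=(\mb_a,0,\dots,0)$. Neither $\mb_a$ nor $\At(\bfm_a,a)$ depends on $k$. The map $a\mapsto\mb_a$ is continuous, and it vanishes if $\beta<1$.
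\end{proposition}

\subsection{The replica-symmetric solution}

The assumption of \cite{ABLT} is that the magnetizations and both overlaps self-average along the interpolation, the overlaps with limits $\qb,\pb$ independent of $\psi$. We need only part of it.

\begin{defi}\label{def:RS}
Replica symmetry holds at $(\qb,\pb)$ if, as $N\to\infty$,
\begin{equation*}
\lb(q_{12}-\qb)^2\rb_\psi\to0\quad\text{for each }\psi\in[0,1),\qquad\text{and}\qquad\lb p_{12}\rb_0\to\pb .
\end{equation*}
\end{defi}

Assume this. By the Appendix, $\lb(\alpha_Np_{12})^2\rb_\psi$ is bounded uniformly in $N$ and $\psi$. The Cauchy-Schwarz inequality and dominated convergence in (\ref{RN}) then give $R_N\to0$. It remains to derive the three self-consistency equations, which appear as (\ref{selfp})--(\ref{selfm}) below.

\emph{The equation for $\bfm$.} It says that the gradient of $\At(\cdot,a)$ vanishes, which holds at the maximizer $\bfm_a$.

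\emph{The equation for $\pb$.} At $\psi=0$ the Gibbs mean of $z_\mu$ is $\sqrt{\beta\qb}\,\theta_\mu/D$. Thus $\lb p_{12}\rb_0=\beta\qb/D^2$ for every $N$.

\emph{The equation for $\qb$.} Suppose $a>0$. The function $\At_N$ is convex, and integration by parts gives $\At_N'(a)=a(1-\lb q_{12}\rb_0)\to a(1-\qb)$. Let $N\to\infty$ in the inequality $(b-a)\At_N'(a)\le\At_N(b)-\At_N(a)$. By Propositions \ref{prop:bool} and \ref{prop:pure}, for every $b>0$,
\begin{equation*}
(b-a)\,a(1-\qb)\le\At(\bfm_b,b)-\At(\bfm_a,a)\le\At(\bfm_b,b)-\At(\bfm_b,a).
\end{equation*}
Divide by $b-a$ and let $b\to a$ from either side. Since $\mb_b\to\mb_a$, we obtain
\begin{equation*}
a(1-\qb)=(\partial_a\At)(\bfm_a,a)=a\big(1-\E\tanh^2(\beta\,\xit\cdot\bfm_a+a\eta)\big),
\end{equation*}
which is (\ref{selfq}). If $a=0$, spin-flip symmetry gives $\lb q_{12}\rb_0=0$, hence $\qb=0$. Then $D>0$ forces $\beta<1$, so $\mb_0=0$ and both sides of (\ref{selfq}) vanish.

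These equations make the trial functional stationary. Indeed, with $T=\tanh(\beta\,\xit\cdot\bfm+a\eta)$,
\begin{equation}\label{grad}
\partial_{\qb}A=\frac{\alpha\beta}2\Big(\pb-\frac{\beta\qb}{D^2}\Big),\qquad
\partial_{\pb}A=\frac{\alpha\beta}2\big(\qb-\E T^2\big),\qquad
\partial_{m_\nu}A=\beta\big(\E[\xit^\nu T]-m_\nu\big).
\end{equation}
Together with Propositions \ref{prop:sum}--\ref{prop:pure}, this completes the proof of the main result.

\begin{theorem}\label{main}
Let $\beta>0$, $k=O(\ln N)$ and $p/N\to\alpha\ge0$. Let $\qb\in[0,1]$ and $\pb\ge0$ satisfy $\beta(1-\qb)<1$, and let $A$ be the functional (\ref{trial}).

(i) With no further assumption,
\begin{equation*}
A_N=\max_{\bfm\in\R^k}A(\bfm,\qb,\pb;\alpha,\beta)-R_N+O\Big(|\alpha_N-\alpha|+\frac{\ln^2N}{\sqrt N}\Big).
\end{equation*}
The maximum does not depend on $N$ and is attained at a pure state $\bfm=(\mb,0,\dots,0)$.

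(ii) If replica symmetry holds at $(\qb,\pb)$, the thermodynamic limit exists and, for this $\bfm$,
\begin{equation*}
\lim_{N\to\infty}A_N=A(\bfm,\qb,\pb;\alpha,\beta).
\end{equation*}
The point $(\bfm,\qb,\pb)$ is stationary for $A$ and satisfies
\begin{align}
\pb&=\frac{\beta\qb}{\big(1-\beta(1-\qb)\big)^2},\label{selfp}\\
\qb&=\E\tanh^2\big(\beta\,\xit\cdot\bfm+\sqrt{\alpha\beta\pb}\,\eta\big),\label{selfq}\\
m_\nu&=\E\Big[\xit^\nu\tanh\big(\beta\,\xit\cdot\bfm+\sqrt{\alpha\beta\pb}\,\eta\big)\Big],\qquad\nu=1,\dots,k.\label{selfm}
\end{align}
\end{theorem}

\begin{remark}
Part (ii) is Theorem 2 of \cite{ABLT}, under the weaker hypothesis of Definition \ref{def:RS}. One may instead \emph{define} the replica-symmetric free energy by discarding $R_N$ from the sum rule and extremizing. In that reading the theorem is part (i) together with (\ref{grad}), and it needs no hypothesis.
\end{remark}

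\begin{remark}
The parts of the assumption that we dropped matter for retrieval. Reversing the sign of a Boolean pattern does not change the Gibbs measure, so $\lb m_\nu(\sigma)\rb_\psi=0$ for every $\psi$, and literal self-averaging of the magnetizations would force them to vanish. Likewise, spin-flip symmetry at $\psi=1$ allows $q_{12}$ to concentrate there only at $0$. Definition \ref{def:RS} imposes neither restriction.
\end{remark}

\section{Conclusions}

The replica-symmetric formula for the mixed network rests on two short computations: the identity (\ref{stream}) for the Gaussian patterns and the inequality (\ref{frac}) for the Boolean ones. Convexity then selects a pure state and identifies the overlap. The argument controls the growing number of Boolean patterns with an explicit error, and it shows that the formula holds at $(\qb,\pb)$ if and only if $R_N\to0$.

As in \cite{ABLT}, replica symmetry is a hypothesis. We do not determine where it holds, and it is expected to fail in the glassy phase. We also do not address the extension to an extensive Boolean load, which \cite{ABLT} states as a conjecture; for that regime see \cite{BD,Ali}.

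\appendix

\section{Moments of the hidden units}

Given $\sigma$ and the disorder, the vector $z$ in Definition \ref{def:int} is Gaussian with mean $v(\sigma)/D_\psi$ and covariance $I/D_\psi$, where
\begin{equation*}
D_\psi=1-(1-\psi)\beta(1-\qb)\in[D,1],\qquad v_\mu(\sigma)=\sqrt{\frac{\psi\beta}N}\sum_i\xi_i^\mu\sigma_i+\sqrt{(1-\psi)\beta\qb}\;\theta_\mu .
\end{equation*}
By this and (\ref{HS}), at fixed $N$ both $|\ln Z(\psi)|$ and every Gibbs moment of $z$ are bounded by polynomials in $(\xi,\eta,\theta)$, uniformly in $\psi$. Hence $F_N$ is continuous on $[0,1]$, and we may differentiate under $\E$ and integrate by parts in (\ref{stream}).

For fixed $\sigma$, the $v_\mu(\sigma)$ are independent centered Gaussians of variance at most $\beta$, so $\E e^{|v(\sigma)|^2/(4\beta)}\le2^{p/2}$. Thus $M=\max_\sigma|v(\sigma)|^2/(4\beta)$ satisfies $\E e^M\le2^{N+p/2}$. Markov's inequality gives $\mathbb P\big(M>(N+p/2)\ln2+t\big)\le e^{-t}$, and so $\E M^2=O(N^2)$. Consequently, uniformly in $N$ and $\psi$,
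\begin{equation*}
\lb(\alpha_Np_{12})^2\rb_\psi\le\frac{\lb|z|^4\rb_\psi}{N^2}\le\frac8{N^2}\Big(\frac{16\beta^2\,\E M^2}{D^4}+\frac{p^2+2p}{D^2}\Big)=O(1).
\end{equation*}

\end{document}
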